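# Worst-Case Sensitivity of the Zero Solution for Decoupled Nonlinear Dynamics and Cooperative Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with decoupled nonlinear dynamics and a positive definite quadratic state cost $x^TQx$, in which the zero initial state is perturbed at one node $i$. We ask which spatial profiles the optimal trajectory can have if $Q$ is given and the dynamics are arbitrary. We answer this for cooperative costs, meaning scalar subsystems and nonpositive off-diagonal entries of $Q$. Up to scaling and closure, the profiles are exactly the vectors $(Q+K)^{-1}e_i$ with $K$ skew-symmetric and $|K_{vw}|\le |Q_{vw}|$. We also construct a metric from $Q$ that yields a decay estimate for every $Q$ and, for cooperative $Q$, gives the worst-case sensitivity between any two nodes within a factor of two. For consensus costs, we compute its strong-coupling limit and its asymptotics on grids. We also show that, without a degree bound, suitably chosen heterogeneous subsystems pass a fixed fraction of a perturbation over any graph distance.

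**Keywords:** optimal control, nonlinear networks, decaying sensitivity, graph metrics, Green's functions

## 1. Introduction

Localized methods for large optimal control problems rely on the expectation that a disturbance at one subsystem matters little to remote ones. Estimates of this kind justify truncated feedback laws (Shin et al., 2023) and separable approximations of value functions (Sperl et al., 2026). Remoteness is usually measured by the number of edges between two nodes.

For linear–quadratic problems, decay in this distance is studied in Shin et al. (2023), Zhang et al. (2023), and Zhou and Matias (2026). Shin et al. (2022) treat nonlinear programs near a regular solution, and Rebeschini and Tatikonda (2019) express the sensitivities of convex flow problems through Green's functions of random walks. The work closest to ours is Grüne and Sperl (2026). For decoupled, exponentially null-controllable nonlinear dynamics and quadratic costs, they prove that the globally optimal response to a one-node perturbation of the zero state decays exponentially in the graph distance.

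Their propagation argument uses only one feature of the dynamics: a subsystem that starts at rest can remain at rest at no cost. The cost matrix alone therefore restricts the shape of the response. We ask exactly which shapes it permits, and which distance on the nodes they obey.

For scalar subsystems and cost matrices with nonpositive off-diagonal entries, we answer both questions. Up to closure, the possible shapes are the Green's functions obtained by dividing the weight of each edge, possibly unequally, between its two directions. The worst-case response is described, within a factor of two, by a metric defined through a matrix inequality. The upper bound holds for all positive definite block cost matrices. The matching examples are control-affine with cubic drift, and their coefficients depend on the node and may be large.

Exponential weights are a classical tool for linear equations (Agmon, 1982). On graphs, Davies (1993) defines distances through admissible weights, and Filoche et al. (2021) and Keller and Pogorzelski (2021) prove Agmon estimates. We borrow this point of view, but our trajectories satisfy no linear equation, and the admissible weights are different. The counterpart of our metric for linear subsystems with consensus cost turns out to be the logarithmic forest distance of Chebotarev (2011). Under strong coupling, his distance becomes proportional to the effective resistance, whereas ours becomes proportional to the reciprocal of the minimum cut.

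Section 2 fixes the setting, Section 3 states the two main theorems, and Section 4 proves them. Section 5 evaluates them for consensus costs, and Section 6 lists open questions.

## 2. Setting

### 2.1 Dynamics and Notation

For $v\in\mathcal V=\{1,\dots,s\}$ consider

$$\dot x_v=f_v(x_v,u_v),\qquad x_v(0)=x_{0,v}\in\mathbb R^{n_v},\qquad f_v(0,0)=0. \tag{1}$$

The control functions $u_v$ are chosen independently from sets $\mathcal U_v$ containing the zero function. We assume that solutions are unique and exist for all $t\ge0$.

Norms on finite-dimensional spaces are Euclidean, and $n=\sum_v n_v$. For $A\subseteq\mathcal V$, we write $x_A$ for the corresponding subvector and $\Pi_A$ for the projection that sets all other components to zero. The bracket $\langle\cdot,\cdot\rangle$ denotes the Euclidean or the $L_2(0,\infty)$ inner product. Inequalities between vectors are componentwise, and $\succeq$ is the semidefinite order.

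### 2.2 Optimal Control Problem

We minimize

$$J(x_0,u)=\int_0^\infty x^TQx+\sum_{v}u_v^TR_vu_v\,dt, \tag{2}$$

where $Q=(Q_{vw})$ and all $R_v$ are symmetric positive definite. Let $\mu$ and $M_Q$ be the smallest and largest eigenvalue of $Q$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ joins $v\ne w$ if $Q_{vw}\neq0$. We assume that it is connected and denote its graph distance by $d_{\mathcal G}$.

For a vector or an $L_2$-function $\xi$, put $q(\xi)=\langle \xi,Q\xi\rangle$. For nonempty $\mathcal W\subseteq\mathcal V$, put $\gamma_{\mathcal W}=\|\Pi_{\mathcal W}Q^{-1}\Pi_{\mathcal W}\|\le1/\mu$, and write $\gamma_j=\gamma_{\{j\}}$. Since $\gamma_{\mathcal W}=\|\Pi_{\mathcal W}Q^{-1/2}\|^2$, we have

$$\|\xi_{\mathcal W}\|^2\le\gamma_{\mathcal W}\,q(\xi). \tag{3}$$

We call $Q$ *cooperative* if all $n_v=1$ and $Q_{vw}\le0$ for $v\ne w$. The main example is the *consensus cost* $Q=\mu I+L$, where $L$ is the Laplacian of an unweighted graph.

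### 2.3 Problem Formulation

An *optimal response at $i$* is a globally optimal trajectory $x^*$ with finite cost $J^*$, for an initial value with $x_{0,i}\ne0$ and $x_{0,v}=0$ for $v\ne i$. Its *profile* is the vector $(\|x_v^*\|_{L_2})_{v\in\mathcal V}$. Given $Q$, we want to describe all profiles and to determine the *worst-case sensitivity*

$$\Gamma(i,\mathcal W)=\sup\frac{\|x^*_{\mathcal W}\|_{L_2}}{\sqrt{J^*}}.$$

The supremum runs over all dynamics (1), all control weights, and all optimal responses at $i$. We write $\Gamma(i,j)$ if $\mathcal W=\{j\}$.

Grüne and Sperl (2026) assume that each initial value admits a control with

$$\|x(t)\|\le Ce^{-\sigma t}\|x_0\|,\qquad \|u(t)\|\le Ce^{-\sigma t}\|x_0\|. \tag{4}$$

Applying only the $i$-th component of this control gives

$$J^*\le \frac{(\|Q_{ii}\|+\|R_i\|)C^2}{2\sigma}\,|x_{0,i}|^2. \tag{5}$$

Under (4), bounds in terms of $J^*$ thus become bounds in terms of the initial perturbation.

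Our upper bounds do not need (4), and our examples satisfy it with fixed constants. A *cubic network* is a problem (1)–(2) with scalar states and controls, $R_v=1$, $\mathcal U_v=L_2(0,\infty)$, and

$$f_v(x_v,u_v)=F_v(x_v)+b_vu_v.$$

Here $b_v>0$, each $F_v$ is a cubic polynomial with $\xi F_v(\xi)\le0$ for all $\xi$, and (4) is required to hold on all of $\mathbb R^s$ with $C=e^4$ and $\sigma=1$.

## 3. Main Results

For cooperative $Q$ let

$$\mathcal K=\{K\in\mathbb R^{s\times s}: K^T=-K,\ |K_{vw}|\le|Q_{vw}|\ \text{for all } v,w\},\qquad G_K=(Q+K)^{-1}.$$

The inverse exists because $\xi^T(Q+K)\xi=q(\xi)$. Choosing $K$ amounts to dividing the weight $2|Q_{vw}|$ of each edge between its two directions. In the extreme case, the edge becomes a one-way link of double strength.

**Theorem 1.** *Let $Q$ be cooperative and $i\in\mathcal V$.*

*(a) The profile $a$ of every optimal response at $i$ has the form*

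$$a=\lambda G_Ke_i,\qquad\lambda>0,\quad K\in\mathcal K, \tag{6}$$

*and satisfies $q(a)\le J^*$.*

*(b) For every $a$ of the form (6), there is a sequence of cubic networks and optimal responses at $i$ whose profiles converge to $a$, with $x_{0,i}\to a_i$ and $J^*\to q(a)$.*

We now define the metric, for an arbitrary positive definite block matrix $Q$. For $p,\phi\in\mathbb R^s$, let $Q[p]$ and $Q^\phi$ have the blocks

$$Q[p]_{vw}=e^{|p_v-p_w|}Q_{vw},\qquad Q^\phi_{vw}=\max\{\phi_v,\phi_w\}\,Q_{vw}.$$

If $\phi_v=e^{2p_v}$ for all $v$, then

$$Q^\phi=E\,Q[p]\,E,\qquad E=\operatorname{diag}(e^{p_v}I_{n_v}). \tag{7}$$

Call $p$ *admissible* if $Q[p]\succeq0$, and set

$$d_Q(i,\mathcal W)=\max\Big\{\min_{j\in\mathcal W}p_j-p_i:\ p\text{ admissible}\Big\},\qquad d_Q(i,j)=d_Q(i,\{j\}).$$

Admissibility bounds $|p_v-p_w|$ on each edge and is unaffected by adding a constant to $p$, so the maximum exists. All small $p$ are admissible, and $-p$ is admissible whenever $p$ is. Hence $d_Q(i,j)$ is symmetric and positive for $i\ne j$. As a maximum of differences it satisfies the triangle inequality, so it is a metric.

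**Theorem 2.** *Let $i\in\mathcal V$ and $\emptyset\ne\mathcal W\subseteq\mathcal V$.*

*(a) For every positive definite block matrix $Q$, every optimal response at $i$ satisfies*

$$\|x^*_{\mathcal W}\|_{L_2}\le2\sqrt{\gamma_{\mathcal W}J^*}\;e^{-d_Q(i,\mathcal W)}.$$

*(b) If $Q$ is cooperative, then*

$$\Gamma(i,\mathcal W)^2=\max_{K\in\mathcal K}\frac{\|\Pi_{\mathcal W}G_Ke_i\|^2}{(G_K)_{ii}}=\min\{\phi_i:\ \phi\ge0,\ Q^\phi\succeq\Pi_{\mathcal W}\}, \tag{8}$$

*and the supremum defining $\Gamma$ is unchanged if restricted to cubic networks. Moreover, for all $j\in\mathcal V$,*

$$\sqrt{\gamma_j}\;e^{-d_Q(i,j)}\ \le\ \Gamma(i,j)\ \le\ 2\sqrt{\gamma_j}\;e^{-d_Q(i,j)}. \tag{9}$$

The ratio of the two bounds in (9) does not depend on the size of the network, its degrees, or the condition number of $Q$. The symmetry of $d_Q$ also gives a reciprocity law: $\Gamma(i,j)/\sqrt{\gamma_j}$ and $\Gamma(j,i)/\sqrt{\gamma_i}$ differ by at most a factor of two.

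**Remark 3 (Constants and computation).** Neither constant in (9) can be improved. For $j=i$ the lower bound is an equality by (3). For $Q=\begin{pmatrix}1&-b\\-b&1\end{pmatrix}$ with $0<b<1$, we have $e^{-d_Q(1,2)}=b$ and $\gamma_2=(1-b^2)^{-1}$. The choice $K_{21}=-b$ gives $\Gamma(1,2)\ge2b$, so the factor two is approached as $b\to0$.

The minimum in (8) is a semidefinite program with $s+|\mathcal E|$ variables: on each edge, replace $\max\{\phi_v,\phi_w\}$ by a variable $\psi_{vw}\ge\phi_v,\phi_w$. The value is unchanged, because semidefiniteness of a symmetric matrix with nonpositive off-diagonal entries need only be tested on nonnegative vectors.

**Remark 4 (Graph distance).** Let $p_v=\alpha\, d_{\mathcal G}(i,v)$ with $\alpha>0$, and let $\Sigma=\operatorname{diag}((-1)^{d_{\mathcal G}(i,v)}I_{n_v})$. Then

$$Q[p]=Q+\tfrac12(e^\alpha-1)(Q-\Sigma Q\Sigma)\succeq\big(\mu-(e^\alpha-1)M_Q\big)I.$$

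Hence $d_Q(i,\mathcal W)\ge\log(1+\mu/M_Q)\,d_{\mathcal G}(i,\mathcal W)$. Together with (5), Theorem 2(a) therefore implies the estimate of Grüne and Sperl (2026) for Euclidean norms.

## 4. Proof of the Main Results

Subsection 4.1 extracts a family of inequalities from optimality. For cooperative $Q$, Subsection 4.2 solves these inequalities, and Subsection 4.3 shows that cubic networks obey no further restriction. The theorems are assembled in Subsections 4.4 and 4.5. The node $i$ is fixed throughout.

### 4.1 Switching off subsystems

Call a vector or $L_2$-function $\xi$ *cut-minimal* if

$$q(\xi)\le q(\Pi_A\xi)\qquad\text{for all }A\subseteq\mathcal V\text{ with }i\in A. \tag{10}$$

Call it *strictly cut-minimal* if the inequality is strict for $A\ne\mathcal V$. The first lemma is the comparison with the zero control used by Grüne and Sperl (2026).

**Lemma 5.** *Every optimal response at $i$ is cut-minimal and satisfies $q(x^*)\le J^*$.*

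*Proof.* Replace $u_v^*$ by $0$ for all $v\notin A$. These subsystems start at $0$, so the new trajectory is $\Pi_Ax^*$. The control cost does not increase. By optimality, the state cost cannot decrease. The second claim follows from (2). ∎

**Lemma 6.** *If $\xi$ is cut-minimal, then $\langle\xi,Q^\phi\xi\rangle\le\phi_i\,q(\xi)$ for all $\phi\in\mathbb R^s$.*

*Proof.* Adding a constant to $\phi$ changes both sides equally, so assume $\phi\ge0$. With $A_t=\{v:\phi_v\le t\}$,

$$\max\{\phi_v,\phi_w\}=\int_0^\infty\big(1-\mathbf 1_{A_t}(v)\mathbf 1_{A_t}(w)\big)\,dt.$$

Therefore

$$\langle\xi,Q^\phi\xi\rangle=\int_0^\infty\big(q(\xi)-q(\Pi_{A_t}\xi)\big)\,dt.$$

For $t<\phi_i$ the integrand is at most $q(\xi)$. For $t\ge\phi_i$ it is nonpositive by (10). ∎

### 4.2 Cut-minimal vectors and Green's functions

The separation argument in the next proof is a form of the flow feasibility theorem of Gale (1957).

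**Lemma 7.** *Let $Q$ be cooperative. A vector $a\ne0$ is nonnegative and cut-minimal if and only if it has the form (6). If (6) holds with $|K_{vw}|<|Q_{vw}|$ on every edge, then $a$ has positive entries and is strictly cut-minimal.*

*Proof.* Let $Ba=\lambda e_i$ with $B=Q+K$, $K\in\mathcal K$ and $\lambda>0$. The off-diagonal entries of $B$ are nonpositive. Splitting $a=a^+-a^-$ into positive and negative parts gives

$$0\le\lambda a_i^-=(a^-)^TBa^+-q(a^-)\le-q(a^-),$$

so $a\ge0$. If $i\in A$, then $(\Pi_Aa)^TBa=\lambda a_i=q(a)$. Hence

$$q(\Pi_Aa)-q(a)=-\sum_{v\in A,\ w\notin A}B_{vw}a_va_w\ge0. \tag{11}$$

Suppose in addition that $B_{vw}<0$ for all adjacent $v,w$. If $a_v=0$, then $(Ba)_v\ge0$ forces $a_w=0$ for all neighbors $w$ of $v$. By connectedness this would give $a=0$. Thus all entries are positive, and (11) is strict for $A\neq\mathcal V$.

Conversely, let $a\ge0$ be nonzero and cut-minimal. The set

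$$\mathcal S=\Big\{\big(a_v\,((Q+K)a)_v\big)_{v\in\mathcal V}:\ K\in\mathcal K\Big\}\subset\mathbb R^s$$

is compact and convex. In the inner product of $\phi\in\mathbb R^s$ with an element of $\mathcal S$, an edge $\{v,w\}$ contributes

$$a_va_w\big((\phi_v+\phi_w)Q_{vw}+(\phi_v-\phi_w)K_{vw}\big).$$

Since $Q_{vw}\le 0$, the minimum of this expression over $|K_{vw}|\le|Q_{vw}|$ is $2\max\{\phi_v,\phi_w\}Q_{vw}a_va_w$. Lemma 6 now yields

$$\min_{y\in\mathcal S}\phi^Ty=a^TQ^\phi a\le\phi^T\big(q(a)e_i\big)\qquad\text{for all }\phi\in\mathbb R^s.$$

No hyperplane strictly separates $q(a)e_i$ from $\mathcal S$, so this point lies in $\mathcal S$.

For the corresponding $K$ we have $a_i((Q+K)a)_i=q(a)>0$, and $((Q+K)a)_v=0$ whenever $v\ne i$ and $a_v>0$. For each pair with $a_v=0<a_w$, redefine $K_{vw}=-Q_{vw}$ and $K_{wv}=Q_{vw}$. This leaves the equations at nodes with positive entry unchanged, and it gives $((Q+K)a)_v=0$ at all other nodes. Thus (6) holds with $\lambda=q(a)/a_i$. ∎

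### 4.3 Realization by cubic networks

Cubic networks are forward complete, since $|x_v(t)|\le|x_{0,v}|+b_v\int_0^t|u_v|$. They also admit an optimal control for every initial value. Indeed, the infimum is finite by (4), so a minimizing sequence of controls has a weakly convergent subsequence in $L_2$. The trajectories are locally bounded and equicontinuous. Because the control enters linearly, they converge locally uniformly, along a further subsequence, to the trajectory of the weak limit. Fatou's lemma and weak lower semicontinuity of the norm show that this limit is optimal.

We construct subsystems that can rest at $0$ or at $a_v$ for free and can switch cheaply between these levels, while any other level is expensive to hold. Their control cost is a double-well energy of the type studied by Modica and Mortola (1977).

**Lemma 8.** *Let all $n_v=1$, and let $a\in\mathbb R^s$ have positive entries and be strictly cut-minimal. There are cubic networks, indexed by $N\ge3$, whose optimal responses to $x_0=a_ie_i$ satisfy*

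$$x^*\to a\,\mathbf 1_{[0,1]}\ \text{ in }L_2,\qquad J^*\to q(a)\qquad(N\to\infty).$$

*Proof.* Put $g_v(\xi)=\xi(\xi-a_v)^2$ and consider

$$\begin{aligned}\dot x_v&=-N^3g_v(x_v)+N^2u_v\qquad(v\ne i),\\ \dot x_i&=-\frac\pi2\,x_i\Big(N\big(1-x_i/a_i\big)^2+\frac1N\Big)+\varepsilon_Nu_i,\end{aligned}$$

with $\varepsilon_N>0$ chosen below.

*Step 1: the perturbed node.* Let $u_i=0$ and $z=x_i/a_i$. Then $|z|$ is nonincreasing. For $0<\alpha<\beta$, the time needed to pass from $\beta$ to $\alpha$ is

$$\frac2\pi\int_\alpha^\beta\frac{N\,dz}{z\,(1+N^2(1-z)^2)}. \tag{12}$$

In particular, $z$ spends at most $4$ time units in $[1/2,3/2]$. Outside this interval, $|z|$ decays at rate at least $\pi N/8\ge1$. Hence $|z(t)|\le e^{4-t}|z(0)|$ for every initial value. For $v\ne i$, the feedback $u_v=-N^{-2}x_v$ gives $|u_v(t)|\le|x_v(t)|\le e^{-t}|x_{0,v}|$. So (4) holds with $C=e^4$ and $\sigma=1$, and the system is a cubic network.

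For $\beta=1$ and any fixed $\alpha\in(0,1)$, the time (12) tends to $1$ as $N\to\infty$. The uncontrolled solution $\bar x_i$ starting at $a_i$ therefore tends to $a_i$ for $t<1$ and to $0$ for $t>1$. By dominated convergence, $\bar x_i\to a_i\mathbf 1_{[0,1]}$ in $L_2$.

Using Gronwall's inequality, choose $\varepsilon_N$ so small that every control with $\|u_i\|_{L_2}^2\le q(a)+1$ keeps the solution starting at $a_i$ within $1/N$ of $\bar x_i$ on $[0,1]$.

*Step 2: an upper bound for the cost.* For $v\ne i$, state and control are related by

$$u_v=N^{-2}\dot x_v+Ng_v(x_v). \tag{13}$$

Let $\chi_N$ vanish outside $(0,1)$, equal $1$ on $[N^{-3},1-N^{-3}]$, and interpolate linearly in between. The control that generates $x_v=a_v\chi_N$ is of size $O(N)$ on a set of measure $2N^{-3}$ and vanishes elsewhere. Its cost is $O(1/N)$. Together with $u_i=0$, these controls produce trajectories converging to $a\mathbf 1_{[0,1]}$ in $L_2$. Thus

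$$J^*\le q(a)+o(1). \tag{14}$$

*Step 3: a lower bound for the cost.* Squaring (13) and using $x_v^*(0)=0$ gives

$$\int_0^1(u^*_v)^2dt=N^{-4}\int_0^1(\dot x^*_v)^2dt+N^2\int_0^1g_v(x^*_v)^2dt+\frac2N\int_0^{x^*_v(1)}g_v(\xi)\,d\xi.$$

The last term is nonnegative because $\xi g_v(\xi)\ge0$. Define

$$P(\xi)=(\xi_i-a_i)^2+\sum_{v\ne i}g_v(\xi_v)^2,\qquad \xi\in\mathbb R^s.$$

By (14) and the choice of $\varepsilon_N$, we obtain $\int_0^1P(x^*)\,dt\to0$.

The zero set of $P$ is the finite set $Z=\{\Pi_Aa:i\in A\}$. By strict cut-minimality there is $c\in(0,\mu)$ with $q(\xi)\ge q(a)+c\|\xi-a\|^2$ on $Z$. Let $\delta>0$. The set where $q(\xi)\le q(a)+c\|\xi-a\|^2-\delta$ is compact, since $c<\mu$, and it does not meet $Z$. So $P$ is bounded away from zero on it, and there is $M_\delta$ with

$$q(\xi)+M_\delta P(\xi)\ge q(a)+c\|\xi-a\|^2-\delta\qquad\text{for all }\xi\in\mathbb R^s.$$

Integrate this along $x^*$ over $[0,1]$, and use $q(\xi)\ge c\|\xi\|^2$ for $t>1$. The result is

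$$J^*\ge q(a)+c\,\|x^*-a\mathbf 1_{[0,1]}\|_{L_2}^2-\delta-o(1).$$

Since $\delta$ is arbitrary, comparison with (14) proves both claims. ∎

### 4.4 Proof of Theorem 1

(a) Let $a$ be the profile of $x^*$. It is nonzero because $x_{0,i}\ne0$. Since $Q$ is cooperative, the Cauchy–Schwarz inequality gives $Q_{vw}a_va_w\le Q_{vw}\langle x_v^*,x_w^*\rangle$ for all $v,w$, with equality for $v=w$. Summing over $(v,w)\notin A\times A$ yields

$$q(a)-q(\Pi_Aa)\le q(x^*)-q(\Pi_Ax^*).$$

By Lemma 5, $a$ is cut-minimal, and the choice $A=\emptyset$ shows $q(a)\le J^*$. Lemma 7 gives (6).

(b) For $0<\theta<1$, the vector $\lambda G_{\theta K}e_i$ has positive entries and is strictly cut-minimal by Lemma 7. It converges to $a$ as $\theta\to1$. Apply Lemma 8 and take a diagonal sequence. ∎

### 4.5 Proof of Theorem 2

(a) Choose an admissible $p$ with $\min_{j\in\mathcal W}p_j=0$ and $p_i=-d_Q(i,\mathcal W)$. Put $\phi_v=e^{2p_v}$ and $h_v=\phi_v/(1+\phi_v)$. If $\phi_v\le\phi_w$, then

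$$\frac{\max\{\phi_v,\phi_w\}}{(1+\phi_v)(1+\phi_w)}=h_w(1-h_v)=\max\{h_v,h_w\}-h_vh_w.$$

Set $y_v=x_v^*/(1+\phi_v)$ and $z_v=h_vx_v^*$. We have $Q^\phi\succeq0$ by (7). The identity above and Lemmas 5 and 6 give

$$0\le\langle y,Q^\phi y\rangle=\langle x^*,Q^hx^*\rangle-q(z)\le h_iJ^*-q(z).$$

Now $h_j\ge1/2$ on $\mathcal W$, and $h_i\le\phi_i=e^{-2d_Q(i,\mathcal W)}$. With (3) we conclude

$$\|x^*_{\mathcal W}\|_{L_2}^2\le4\|z_{\mathcal W}\|_{L_2}^2\le4\gamma_{\mathcal W}\,q(z)\le4\gamma_{\mathcal W}J^*e^{-2d_Q(i,\mathcal W)}.$$

(b) Write $\Gamma=\Gamma(i,\mathcal W)$. Since $q(G_Ke_i)=(G_K)_{ii}$, Theorem 1 gives the first equality in (8) and the statement on cubic networks. By Lemma 7, $\Gamma>0$ and

$$\Gamma^2=\max\big\{a^T\Pi_{\mathcal W}a:\ a\ge0,\ q(a)\le1,\ q(a)-q(\Pi_Aa)\le0\ \text{ for } i\in A\ne\mathcal V\big\}.$$

In the variables $t_v=a_v^2\ge0$ the objective is linear. The constraints are convex, because each off-diagonal term $Q_{vw}\sqrt{t_vt_w}$ is convex. By Lemma 7, a small multiple of $Q^{-1}e_i$ has positive entries and satisfies all constraints strictly. Slater's condition therefore provides multipliers $\lambda_0,\lambda_A\ge0$ such that, for all $a\ge0$,

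$$a^T\Pi_{\mathcal W}a\le\Gamma^2+\lambda_0\big(q(a)-1\big)+\sum_A\lambda_A\big(q(a)-q(\Pi_Aa)\big).$$

Taking $a=0$ shows $\lambda_0\le\Gamma^2$. Replacing $a$ by $\tau a$, dividing by $\tau^2$, and letting $\tau\to\infty$ then gives

$$a^T\Pi_{\mathcal W}a\le\Gamma^2q(a)+\sum_A\lambda_A\big(q(a)-q(\Pi_Aa)\big). \tag{15}$$

Define $\phi_v=\Gamma^2+\sum_{A\not\ni v}\lambda_A>0$, so that $\phi_i=\Gamma^2$. On the right of (15), the coefficient of $Q_{vw}a_va_w$ is $\Gamma^2+\sum_{A\not\supseteq\{v,w\}}\lambda_A$. It equals $\phi_v$ for $v=w$ and is at least $\max\{\phi_v,\phi_w\}$ otherwise. Since $Q$ is cooperative, it follows that $a^T(Q^\phi-\Pi_{\mathcal W})a\ge0$ for all $a\ge0$. The off-diagonal entries of this matrix are nonpositive, so $Q^\phi\succeq\Pi_{\mathcal W}$.

Conversely, if $\phi'\ge0$ and $Q^{\phi'}\succeq\Pi_{\mathcal W}$, then Lemmas 5 and 6 give $\Gamma^2\le\phi_i'$. This proves (8).

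Finally let $\mathcal W=\{j\}$, and put $p_v=\frac12\log\phi_v$ for the $\phi$ just constructed. By (7), $p$ is admissible, so $\phi_j\le e^{2d_Q(i,j)}\Gamma^2$. Let $z=Q^{-1}e_j$, which is nonnegative by Lemma 7, and let $a_v=z_v/\sqrt{\phi_v}$. Then

$$\gamma_j^2/\phi_j=a_j^2\le a^TQ^\phi a=z^TQ[p]z\le q(z)=\gamma_j.$$

Thus $\gamma_j\le\phi_j\le e^{2d_Q(i,j)}\Gamma^2$, which is the lower bound in (9). The upper bound is part (a). ∎

## 5. Application to Consensus Costs

In this section $Q=\mu I+L$, that is,

$$x^TQx=\mu\sum_vx_v^2+\sum_{\{v,w\}\in\mathcal E}(x_v-x_w)^2.$$

### 5.1 Comparison with linear subsystems

A standard maximum principle shows that linear subsystems never exceed the term $K=0$ in (8). Write $G=Q^{-1}$ and

$$d_{\rm lin}(i,j)=\log\frac{\sqrt{G_{ii}G_{jj}}}{G_{ij}}.$$

Up to a scaling factor, this is the logarithmic forest distance of Chebotarev (2011).

**Proposition 9.** *If $f_v$ is linear and $\mathcal U_v$ is convex for all $v\ne i$, then every optimal response at $i$ satisfies*

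$$\|x_j^*\|_{L_2}\le\sqrt{\gamma_jJ^*}\,e^{-d_{\rm lin}(i,j)}\le\sqrt{\frac{J^*}{\mu\,(1+d_{\mathcal G}(i,j))}}.$$

*Proof.* For $v\ne i$, the pair $(x_v^*,u_v^*)$ may be multiplied by any $\tau\in[0,1]$. The derivative of the cost at $\tau=1$ is nonpositive, so $\sum_wQ_{vw}\langle x_v^*,x_w^*\rangle\le0$. By Cauchy–Schwarz, the profile satisfies $(Qa)_v\le0$ if $a_v>0$. The same holds trivially if $a_v=0$.

The vector $y=a-a_iGe_i/G_{ii}$ thus has $y_i=0$ and $(Qy)_v\le0$ for $v\ne i$. Hence $q(y^+)\le(y^+)^TQy\le0$, so $y\le0$. Since $a_i^2\le G_{ii}J^*$ by (3), we get $a_j\le\sqrt{J^*}\,G_{ji}/\sqrt{G_{ii}}$. This is the first inequality.

For $v\ne i$ we have $(\mu+\deg v)G_{vi}=\sum_{w\sim v}G_{wi}$, so some neighbor of $v$ has a strictly larger value. Following such neighbors leads from $j$ to $i$. Therefore $G_{ii}\ge G_{ji}$, and at least $1+d_{\mathcal G}(i,j)$ nodes satisfy $G_{vi}\ge G_{ji}$. The identity $\mu\sum_vG_{vi}=1$ gives the second inequality. ∎

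### 5.2 Strong coupling

On a fixed graph, $2d_{\rm lin}(i,j)/(\mu s)$ converges to the effective resistance between $i$ and $j$ as $\mu\to0$ (Chebotarev, 2011, Proposition 3). For nonlinear subsystems only the narrowest bottleneck matters.

**Proposition 10.** *Let $i\ne j$, and let $\kappa$ be the smallest number of edges whose removal separates $i$ from $j$. Then $d_Q(i,j)\le\mu s/(2\kappa)$, and on a fixed graph*

$$\lim_{\mu\to0}\frac{2\,d_Q(i,j)}{\mu s}=\frac1\kappa.$$

*Proof.* Let $p$ be admissible with $p_j>p_i$. Each level between $p_i$ and $p_j$ is crossed by at least $\kappa$ edges. Testing $Q[p]$ with the all-ones vector gives

$$\mu s\ge2\sum_{\{v,w\}\in\mathcal E}\big(e^{|p_v-p_w|}-1\big)\ge2\sum_{\{v,w\}\in\mathcal E}|p_v-p_w|\ge2\kappa\,(p_j-p_i).$$

For the converse, let $S$ be the side of a minimum cut that contains $j$, and let $H$ be the adjacency matrix of the cut edges. Take $p=\theta\mu\mathbf 1_S$ with $0<\theta<s/(2\kappa)$. Then $Q[p]=L+\mu(I-\theta H)+O(\mu^2)$. The eigenvalue $0$ of $L$ is simple, with constant eigenvector. The smallest eigenvalue of $Q[p]$ is therefore $\mu(1-2\theta\kappa/s)+O(\mu^2)$, which is positive for small $\mu$. ∎

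### 5.3 Grids

For $z\in\mathbb R^D$ define

$$\|z\|_\mu=\max\Big\{\eta^Tz:\ \sum_{k=1}^D\big(e^{|\eta_k|}-1\big)\le\frac\mu2\Big\}.$$

**Proposition 11.** *Fix $\mu>0$ and $z\in\mathbb Z^D\setminus\{0\}$. On the grid graph with nodes $\{-N^2,\dots,N^2\}^D$,*

$$d_Q(0,Nz)=N\|z\|_\mu+O(\log N)\qquad(N\to\infty).$$

*Proof.* For feasible $\eta$ let $p_v=\eta^Tv$. The symmetric matrix $Q-Q[p]$ has nonnegative entries and row sums at most $\mu$. Hence $p$ is admissible, and $d_Q(0,Nz)\ge N\|z\|_\mu$.

For the reverse inequality, assume $z\ge0$ by symmetry. Choose $t>0$ with $\sum_k\max\{1,z_k/t\}=D+\mu/2$, and set

$$e^{\eta_k}=\max\{1,z_k/t\},\qquad\theta_k=\min\{1,z_k/t\}.$$

This $\eta$ is feasible. With $\mathbf e_k$ denoting the lattice directions, define $K\in\mathcal K$ by $(Q+K)_{v\pm\mathbf e_k,\,v}=-(1\pm\theta_k)$. Give a step $\pm\mathbf e_k$ the weight $(1\pm\theta_k)/(\mu+2D)$, and give a walk the product of the weights of its steps.

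The column $a=G_Ke_0$ is nonnegative, and $Q_{vv}\le\mu+2D$. Iterating the equation $(Q+K)a=e_0$ shows that $(\mu+2D)a_v$ is at least the total weight of the walks in the grid from $0$ to $v$ of any given length.

The numbers $\omega_k^\pm=(1\pm\theta_k)e^{\pm\eta_k}/(\mu+2D)$ satisfy

$$\sum_k(\omega_k^++\omega_k^-)=1,\qquad\omega_k^+-\omega_k^-=z_k/T,\qquad T=t(D+\mu/2).$$

Consider the walks with $\nu_k^-=\lfloor NT\omega_k^-\rfloor$ steps $-\mathbf e_k$ and $\nu_k^+=\nu_k^-+Nz_k$ steps $+\mathbf e_k$. They end at $Nz$ and have length $O(N)$, so they stay in the grid for large $N$. Their total weight is $e^{-N\eta^Tz}$ times the multinomial probability of the counts $\nu_k^\pm$ under $\omega$. Since $\nu_k^\pm=NT\omega_k^\pm+O(1)$, and $\nu_k^-=0$ whenever $\omega_k^-=0$, Stirling's formula shows that this probability is $e^{-O(\log N)}$. Thus

$$(G_K)_{Nz,0}\ge e^{-N\|z\|_\mu-O(\log N)}.$$

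On the other hand, (3) gives $a_0^2\le q(a)/\mu=a_0/\mu$, so $(G_K)_{00}\le1/\mu$. By (8) and (9), $(G_K)_{Nz,0}\le(2/\mu)\,e^{-d_Q(0,Nz)}$. The claim follows. ∎

The definition of $\|z\|_\mu$ gives

$$\log(1+\mu/2)\,\|z\|_\infty\le\|z\|_\mu\le(\mu/2)\,\|z\|_\infty.$$

For small $\mu$, the worst-case decay on a grid therefore follows the maximum norm, although the graph distance is the $1$-norm. To leading order in $\mu$, the node $(N,\dots,N)$ has the same decay exponent as $(N,0,\dots,0)$, while being $D$ times as many edges away.

### 5.4 Networks without decay

Grüne and Sperl (2026) leave open how far the uniform bounds on the problem data in their estimate can be relaxed. By Proposition 9, linear subsystems with consensus cost retain some decay on every graph, however large $M_Q$ is. For nonlinear subsystems this fails: a perturbation can spread over many nodes and then concentrate again at a distant one.

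**Proposition 12.** *For every $\mu>0$ and every integer $r\ge2$, there are a graph with nodes $i,j$ of degree four at graph distance $r$, and a cubic network with $Q=\mu I+L$, for which an optimal response at $i$ satisfies*

$$\|x_j^*\|_{L_2}\ge\frac{e^{-\mu-2}}{\mu+4}\,|x_{0,i}|.$$

*Proof.* Take layers $0,\dots,r$ of sizes $s_k=(1+\min\{k,r-k\})^2$, and join all pairs of nodes in consecutive layers. Let $i$ and $j$ be the single nodes of the first and last layer, and put $s_{r+1}=0$.

Orient every edge forward: if $w$ lies in the layer preceding that of $v$, choose $(Q+K)_{vw}=-2$ and $(Q+K)_{wv}=0$. The vector $a=(\mu+4)G_Ke_i$ takes a constant value $\alpha_k$ on layer $k$, with

$$\alpha_0=1,\qquad\alpha_k=\frac{2s_{k-1}}{\mu+s_{k-1}+s_{k+1}}\,\alpha_{k-1}.$$

For $1\le k\le r-1$ we have $s_{k-1}+s_{k+1}\le2s_k+2$. Moreover, $\sum_{k=1}^{r-1}1/s_k\le2\sum_{l\ge2}l^{-2}<2$. Regrouping the product gives

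$$\alpha_r=\frac2{\mu+4}\prod_{k=1}^{r-1}\frac{2s_k}{\mu+s_{k-1}+s_{k+1}}\ge\frac2{\mu+4}\prod_{k=1}^{r-1}\Big(1+\frac{\mu+2}{2s_k}\Big)^{-1}\ge\frac{2e^{-\mu-2}}{\mu+4}.$$

By Theorem 1(b), there are cubic networks for which $\|x_j^*\|_{L_2}/|x_{0,i}|$ is arbitrarily close to $\alpha_r$. ∎

In this family, $\mu$, the control weights, and the constants $C,\sigma$ in (4) do not depend on $r$. Among the quantities in the estimate of Grüne and Sperl (2026), only $M_Q$ grows. The bound on $M_Q$ therefore cannot simply be dropped, even if one asks only for arbitrarily slow decay.

## 6. Conclusion

For cooperative quadratic costs, we determined up to closure all profiles of the optimal response of decoupled nonlinear subsystems to a one-node perturbation of the zero state. This gives an exact formula for the worst-case sensitivity and a metric that describes it within a factor of two.

Two restrictions remain. For cost matrices with general signs or blocks, we proved only the upper bound, and we do not know whether it is sharp up to a universal factor. The extremal networks also use subsystems that differ from node to node and have large coefficients. Identical subsystems, or subsystems with a prescribed Lipschitz constant, may admit fewer profiles, and describing those is open.

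## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Chebotarev, P. (2011). A class of graph-geodetic distances generalizing the shortest-path and the resistance distances. *Discrete Appl. Math.*, 159, 295–302. arXiv:0810.2717.

Davies, E.B. (1993). Analysis on graphs and noncommutative geometry. *J. Funct. Anal.*, 111, 398–430.

Filoche, M., Mayboroda, S., and Tao, T. (2021). The effective potential of an M-matrix. arXiv:2101.01672.

Gale, D. (1957). A theorem on flows in networks. *Pacific J. Math.*, 7, 1073–1082.

Grüne, L. and Sperl, M. (2026). Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems. arXiv:2602.05020.

Keller, M. and Pogorzelski, F. (2021). Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737.

Modica, L. and Mortola, S. (1977). Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B*, 14, 285–299.

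Rebeschini, P. and Tatikonda, S. (2019). Locality in network optimization. *IEEE Trans. Control Netw. Syst.*, 6, 487–500. arXiv:1509.06246.

Shin, S., Anitescu, M., and Zavala, V.M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 32(2), 1156–1183.

Shin, S., Lin, Y., Qu, G., Wierman, A., and Anitescu, M. (2023). Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.*, 61(3), 1113–1135.

Sperl, M., Saluzzi, L., Kalise, D., and Grüne, L. (2026). Separable approximations of optimal value functions and their representation by neural networks. *SIAM J. Control Optim.*, 64(3), 1099–1126.

Zhang, R., Li, W., and Li, N. (2023). On the optimal control of network LQR with spatially-exponential decaying structure. In *2023 American Control Conference*, 1775–1780.

Zhou, C. and Matias, J. (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
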